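\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\reals{{\mathbb R}}
\def\proof{\noindent{\em Proof.\enspace}}
\def\endproof{\hfill$\Box$\par\medbreak}
\def\1{{\bf 1}}
\def\T{^{\top}}
\def\eps{\varepsilon}

\title{Rank-1 Games With More Than $2^n$ Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
\noindent
A bimatrix game has rank~1 if the sum of its payoff matrices
has rank~1.
For every $n\ge238$ we construct a nondegenerate $n\times n$
game of rank~1 with more than $2^n$ Nash equilibria, which
settles a question of von Stengel (2012).
For all sufficiently large~$n$, there are such games that are
symmetric and have more than $2.004^n$ equilibria.
\end{abstract}

\noindent
Kannan and Theobald (2010) proposed to classify bimatrix games
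$(A,B)$ by their {\em rank}, the rank of $A+B$.
Games of rank~1 share with zero-sum games that one Nash
equilibrium can be computed in polynomial time (Adsul, Garg,
Mehta, and Sohoni, 2011).
However, they may have many equilibria, even if they are
{\em nondegenerate}, which means that a mixed strategy that uses
$k$ pure strategies never has more than $k$ pure best responses.
Von Stengel (2012) found nondegenerate symmetric $n\times n$
games of rank~1 with $2^n-1$ equilibria; see also Adsul, Garg,
Mehta, Sohoni, and von Stengel (2021, Theorem~21).
To our knowledge, no larger number has been published.
He asked whether a nondegenerate $n\times n$ game of rank~1 can
have more than $2^n$ equilibria.
We show that it can, and that for large~$n$ the excess is an
exponential factor.

\begin{theorem}
\label{t-main}
{\rm(a)}
For every $n\ge238$ there is a nondegenerate $n\times n$ game of
rank~$1$ with more than $2^n$ Nash equilibria.

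{\rm(b)}
For every sufficiently large $n$ there is a nondegenerate
symmetric $n\times n$ game $(C,C\T)$ of rank~$1$ with more than
$2.004^n$ Nash equilibria.
\end{theorem}

The proof uses five lemmas, of which Lemma~\ref{l-chain} contains
the main construction.
We write $\1$ for a vector of ones, and $A_{IJ}$ for the
submatrix of $A$ with rows in $I$ and columns in~$J$.
Throughout, we use that a nonsingular square system of linear
equations stays nonsingular under small changes of its
coefficients, and that its solution changes continuously, so that
strict inequalities are preserved.

Let $A$ and $B$ be $m\times n$ matrices.
Consider nonnegative vectors $x$ and $y$, with supports $I$
and~$J$, so that
\begin{equation}
\label{lcp}
Ay\le a,\qquad B\T x\le b.
\end{equation}
We call $(x,y)$ a {\em regular solution} of (\ref{lcp}) if the
tight inequalities are exactly the rows $I$ of the first and the
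rows $J$ of the second system, and if $A_{IJ}$ and $B_{IJ}$ are
square and nonsingular (we allow $I=J=\emptyset$).
A regular solution is determined by its supports, and it persists
under small changes of $A,B,a,b$.
If $a$ and $b$ are multiples of $\1$, then the regular solutions
other than $(0,0)$, scaled to probability vectors, are distinct
Nash equilibria of $(A,B)$.

Let $f(m,n)$ be the largest number of regular solutions,
including $(0,0)$, when $a=\1$, $b=\1$, and $A+B$ has rank at
most~1.
Clearly, $f(1,1)=2$ and $f(m,n)=f(n,m)$.
Appending a zero row to $A$ and $B$ shows $f(m+1,n)\ge f(m,n)$.

\begin{lemma}
\label{l-prod}
$f(m+m',n+n')\ge f(m,n)\,f(m',n')$.
\end{lemma}

\proof
Let $A+B=\alpha\beta\T$ and $A'+B'=\alpha'{\beta'}\T$.
The two matrices
\[
\begin{pmatrix}A&c\,\alpha{\beta'}\T\\0&c^2A'\end{pmatrix},
\qquad
\begin{pmatrix}B&0\\c\,\alpha'\beta\T&c^2B'\end{pmatrix}
\]
have the sum
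$\binom{\alpha}{c\alpha'}\binom{\beta}{c\beta'}\T$.
Divide the last $n'$ columns of the first matrix and the last
$m'$ rows of the second by $c^2$, which only rescales the
variables in (\ref{lcp}).
As $c\to\infty$, the resulting matrices converge to block
diagonal matrices, for which any regular solutions for $(A,B)$
and for $(A',B')$ combine to a regular solution.
These solutions persist for large~$c$.
\endproof

It is convenient to construct games from pairs of linear
subspaces $P,Q$ of $\reals^{m+n}$.
Call a set $Z$ of $m$ coordinates {\em matched} if the vectors in
$P$ that vanish on $Z$ are the multiples of one vector that is
positive outside~$Z$, and the vectors in $Q$ that vanish outside
$Z$ are the multiples of one vector that is positive on~$Z$.
The next lemma follows the passage from polytopes to games in
von Stengel (1999, Proposition~2.1), and keeps track of the rank.

\begin{lemma}
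\label{l-sub}
Let $\dim P=m+1$ and $\dim Q=n+1$, and suppose that the bilinear
form $s\T z$ for $s\in P$, $z\in Q$ has rank at most~$3$.
Then there are at most $f(m,n)$ matched sets.
\end{lemma}

\proof
We can assume that $Z_0=\{1,\ldots,m\}$ is matched.
Multiplying a coordinate by a positive number in $P$ and by its
inverse in $Q$ affects neither the form nor the matched sets.
So we can assume that the two vectors for $Z_0$ are $(0,\1)\in P$
and $(\1,0)\in Q$.
The projection of $P$ to the first $m$ coordinates has a
one-dimensional kernel and is therefore onto, and so is the
projection of $Q$ to the last $n$ coordinates.
Hence, for suitable $m\times n$ matrices $A$ and~$B$,
\[
P=\{(x,\,u\1-B\T x)\mid x\in\reals^m,\ u\in\reals\},\quad
Q=\{(v\1-Ay,\,y)\mid y\in\reals^n,\ v\in\reals\}.
\]
The bilinear form is $v\,\1\T x+u\,\1\T y-x\T(A+B)y$.
Its rank is two plus the rank of $x\T(A+B)y$ restricted to
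$\1\T x=0$, $\1\T y=0$.
Therefore $A+B=\alpha\beta\T+\1g\T+h\1\T$ for some vectors
$\alpha,\beta,g,h$.
For a large number $c$, add $\1(c\beta+\frac12c^2\1-g)\T$ to $A$
and $(c\alpha+\frac12c^2\1-h)\1\T$ to~$B$.
This does not change $P$ and~$Q$, makes $A$ and $B$ positive, and
gives $A+B=(\alpha+c\1)(\beta+c\1)\T$.

Consider a matched set $Z\ne Z_0$ with its two vectors.
Their parts $x$ and $y$ are nonnegative and not zero, so $u,v>0$,
and we can scale them so that $u=v=1$.
Then (\ref{lcp}) holds with $a=\1$, $b=\1$ and the required tight
inequalities.
The supports $I$ and $J$ have equal size because $|Z|=m$.
If $A_{IJ}$ were singular, then $Q$ would contain a nonzero
vector with $v=0$ that vanishes outside~$Z$, which is not the
case.
The same applies to $B_{IJ}$.
So distinct matched sets give distinct regular solutions, where
$Z_0$ gives $(0,0)$.
\endproof

Our building block is the $6\times6$ payoff matrix $M$ of von
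Stengel (2012), with entries
\[
m_{ij}=
\begin{cases}
2p^{i+j} & \hbox{if } j>i\\
p^{2i} & \hbox{if } j=i\\
0 & \hbox{if } j<i.
\end{cases}
\]
It fulfills $M+M\T=\alpha\beta\T$ with $\alpha_i=p^i$ and
$\beta=2\alpha$.
Let $[6]=\{1,\ldots,6\}$, let $D$ be the $6\times2$ matrix with
$Dw=(w_1,2w_2,0,0,0,0)\T$, and let
\[
\sigma=\tfrac34\,p^{-4},\qquad
\tau=\tfrac12(\beta_3+\beta_4),\qquad
L(x,u)=\1\T x+\theta\,(u-\tau\alpha\T x),
\]
where $\theta$ is a further parameter.
The block will be used in three ways.
In the following lemma, (a) describes its 63 known equilibria,
(b) its behavior with two extra inequalities, and (c) and (d) a
second use of six of its coordinates.

\begin{lemma}
\label{l-block}
There are $p>2$, $\theta>0$, vectors $F,G,H\in\reals^6$, and a
family $\mathcal T$ of seven three-element subsets of $[6]$ so
that the following holds for all nonempty $S\subseteq[6]$ and all
$T\in\mathcal T$.

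{\rm(a)}
The matrix $M_{SS}$ is nonsingular, and there is a vector
$y^S\ge0$ with support $S$ so that $\1-My^S$ is nonnegative with
support $[6]\setminus S$.
It fulfills $\beta\T y^S>\theta\tau$ and $L(y^S,1)>0$.
If $S$ meets $\{1,2\}$, then $L(y^S,1)>\sigma$.

{\rm(b)}
If $S$ meets $\{1,2\}$, then there is exactly one
$(x,g)\in\reals^6\times\reals$ with $L(x,1)=\sigma$ so that the
three vectors $x$, $r=\1-Mx$, and $g\1+D\T r$ vanish on
$[6]\setminus S$, on $S\setminus\{1,2\}$, and on $S\cap\{1,2\}$,
respectively.
All their other components are positive.

{\rm(c)}
There is exactly one $(u,\phi,\lambda)\in\reals^3$ so that
$u\1-\phi\beta+\lambda F+G$ vanishes on~$T$.
This vector is positive outside~$T$.

{\rm(d)}
There is exactly one $y\in\reals^6$ that vanishes outside $T$ and
fulfills $\1\T y=\theta$, $\beta\T y=\theta\tau$, and $H\T y=0$.
It is positive on $T$, and $My<\1$.
\end{lemma}

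\proof
We first show (a) and (b) for $\theta=0$ and large~$p$.
If each column $j$ of $M$ is divided by $p^{2j}$, then the matrix
tends to the identity matrix as $p\to\infty$.
This shows~(a), with $p^{2j}y^S_j\to1$ for $j\in S$.

For (b), substitute $x_1=p^{-4}\hat x_1$ and
$x_j=p^{-2j}\hat x_j$ for $j\ge2$.
In the limit, $r_1=1$ and $r_j=1-\hat x_j$ for $j\ge2$, and the
equation $p^4L(x,1)=p^4\sigma$ becomes
$\hat x_1+\hat x_2=\frac34$.
For $j\ge3$, the conditions say that $\hat x_j=1$ if $j\in S$ and
$\hat x_j=0$ otherwise.
The other variables have the following unique values:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
S\cap\{1,2\}&\hat x_1&\hat x_2&r_2&g&(g+r_1,\ g+2r_2)\\
\hline
\{1\}&\frac34&0&1&-1&(0,1)\\
\{2\}&0&\frac34&\frac14&-\frac12&(\frac12,0)\\
\{1,2\}&\frac14&\frac12&\frac12&-1&(0,0)
\end{array}
\]
So (b) holds for large $p$.
We fix such a~$p$.
Then (a) and (b) also hold for all small $\theta>0$.

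For (c), let $\kappa_j=1/|\beta_j-\tau|$, so that
$\kappa_1<\kappa_2<\kappa_3$ and $\kappa_4>\kappa_5>\kappa_6$.
Let
\[
\mu^-=\tfrac12(\kappa_6-\kappa_5),\qquad
\mu^+=\kappa_6+\tfrac12(\kappa_1+\kappa_2),\qquad
c=1+(\kappa_4-\kappa_6)/\mu^+.
\]
Use the variable $a=u-\tau\phi$ in place of~$u$.
We choose $F$ and $G$ so that $\kappa_j$ times the $j$th
component of $u\1-\phi\beta+\lambda F+G$ is $f_j+\phi$ for
$j\le3$ and $f_j-\phi$ for $j\ge4$, where
\[
\begin{array}{lll}
f_1=\kappa_1(a-2)+2\kappa_2,\quad&
f_2=\kappa_2a,&
f_3=\kappa_3(a-1)+\kappa_2,\\[.5ex]
f_4=\kappa_4a-c\lambda,&
f_5=\kappa_5a+\lambda,\quad&
f_6=\kappa_6a-\lambda.
\end{array}
\]
As $a$ increases, $\Gamma(a)=\min\{f_1,f_2,f_3\}$ is attained by
$f_3,f_2,f_1$ in this order, with breakpoints 1 and~2.
For $a>0$ and $\lambda=\mu a$, write
$\min\{f_4,f_5,f_6\}=a\,\Phi(\mu)$.
As $\mu$ increases, this minimum is attained by $f_5,f_6,f_4$ in
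this order, with breakpoints $\mu^-$ and~$\mu^+$.
Both $\Phi(\mu^-)=\frac12(\kappa_5+\kappa_6)$ and
$\Phi(\mu^+)=-\frac12(\kappa_1+\kappa_2)$ exceed $-\kappa_2$, and
$\Phi(\mu)\to-\infty$ as $|\mu|\to\infty$.
If
\begin{equation}
\label{zero}
\Gamma(a)+a\,\Phi(\mu)=0,
\end{equation}
then $\phi=-\Gamma(a)$ makes all six components nonnegative, with
zeros exactly where the two minima are attained.

For $a=1$ and $a=2$, equation (\ref{zero}) says
$\Phi(\mu)=-\kappa_2$, which has one root below $\mu^-$ and one
above~$\mu^+$.
This gives the zero sets $\{2,3,5\}$, $\{2,3,4\}$, $\{1,2,5\}$,
$\{1,2,4\}$.
In each case, two of the equations determine $a$ and $\phi$, and
the third determines~$\lambda$.
For $\mu=\mu^-$ and $\mu=\mu^+$, the left side of (\ref{zero}) is
negative at $a=0$ and positive at $a=1$ and $a=2$.
For $\mu=\mu^+$, it has negative slope when $a>2$.
This gives the zero sets $\{3,5,6\}$, $\{3,4,6\}$, $\{1,4,6\}$.
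Here two of the equations express $\lambda$ and $\phi$ in terms
of~$a$, and then $a$ has a nonzero coefficient in the third.
These seven sets form~$\mathcal T$.

For (d), let $H_j=-2/\kappa_j$ for $j\in\{2,6\}$ and
$H_j=1/\kappa_j$ otherwise.
The point $\kappa_j(\beta_j-\tau,H_j)$ is $(-1,1)$ for
$j\in\{1,3\}$, it is $(1,1)$ for $j\in\{4,5\}$, and it is
$(\pm1,-2)$ for $j\in\{2,6\}$.
Each $T$ has one element from each of these three pairs, so its
points form a triangle with the origin in its interior.
Hence, the equations $(\beta-\tau\1)\T y=0$, $H\T y=0$,
$\1\T y=\theta$ have a unique solution on~$T$, which is positive.
It is proportional to~$\theta$, so $My<\1$ if $\theta$ is small.
\endproof

We now connect $k$ blocks in a chain.
Each block has twelve coordinates for a copy of $M$ and two extra
coordinates, and normally offers $63\cdot2=126$ choices.
This is slightly less than the $2^7$ choices that
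Lemma~\ref{l-prod} provides for fourteen coordinates.
In return, we can select the position $d$ of one exceptional
block.
It uses the sets in $\mathcal T$, and the next block adapts to it
by means of Lemma~\ref{l-block}(b).
The selection is made by a quadratic polynomial that is close to
$(t-d)^2$.
Its three coefficients account for the rank three in
Lemma~\ref{l-sub}, however large $k$ is.

\begin{lemma}
\label{l-chain}
For all $k\ge2$,
\[
f(7k+2,\,7k-2)\ \ge\ (k-1)\cdot14\cdot96\cdot126^{k-2}.
\]
\end{lemma}

\proof
We use the data of Lemma~\ref{l-block} and a small $\eps>0$ to
define subspaces $P,Q$ of $\reals^{14k}$.
The indices $t$ and $j$ denote blocks and range over
$1,\ldots,k$.
Let $e=(1,-1)\T$ and
\[
\rho_{tj}=
\begin{cases}
\eps^{4t+3}&\hbox{if }t\le j\\
\eps^{4t+8}&\hbox{if }t>j.
\end{cases}
\]

The $11k$ unknowns for $Q$ are $y_t\in\reals^6$,
$w_t\in\reals^2$, and $v_t,h_t,\omega_{t-1}\in\reals$.
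With $h_0=\omega_k=0$ and $V_t=\sum_j\rho_{tj}v_j$, they are
subject to the $4k+1$ equations
\begin{align}
\omega_0&=\textstyle\eps^5\sum_jH\T y_j\,,\label{q0}\\
e\T w_t&=\eps\,\omega_{t-1}\,,\label{q1}\\
\1\T w_t&=V_t+h_t\,,\label{q2}\\
\1\T y_t-\theta v_t&=\eps h_t+\eps^8h_{t-1}\,,\label{q3}\\
\beta\T y_t-\theta\tau v_t&=\omega_t+\eps^2V_t\,.\label{q4}
\end{align}
The space $Q$ consists of the resulting vectors
$z=(z_1,\ldots,z_k)$, where
\[
z_t=(\,v_t\1+\omega_t\alpha-My_t\,,\ \ y_t-\eps^3Dw_t\,,\ \ w_t\,)
\ \in\ \reals^6\times\reals^6\times\reals^2.
\]

The $9k+3$ unknowns for $P$ are $x_t\in\reals^6$,
$u_t,g_t,\phi_t\in\reals$, and the coefficients of a polynomial
$q$ of degree at most two, with quadratic coefficient~$q_2$.
Let $u_{k+1}=\phi_{k+1}=0$, and abbreviate
\begin{gather*}
\ell_t=\eps u_t+\eps^8u_{t+1}\,,\qquad
\psi_t=\alpha\T x_t+\eps\phi_{t+1}\,,\qquad
G_t=\eps q'(t)F+\eps^5q_2G\,,\\
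r_t=u_t\1-Mx_t-\eps\phi_{t+1}\beta-\eps^6\phi_1H+G_t\,.
\end{gather*}
These unknowns are subject to the $2k$ equations
\begin{align}
g_t+\ell_t&=q(t-1)+\eps\,q(t)/\sigma\,,\label{p1}\\
\1\T x_t+\theta(u_t-\tau\psi_t)
-\textstyle\sum_j\rho_{jt}(\ell_j+\eps^2\psi_j)&=q(t)\,.
\label{p2}
\end{align}
The space $P$ consists of the resulting vectors
$s=(s_1,\ldots,s_k)$, where
\[
s_t=(\,x_t\,,\ \ r_t\,,\ \ g_t\1+\phi_te+\eps^3D\T r_t\,).
\]

We first bound the rank of the form $s\T z$.
The terms with $D$ cancel, and $M+M\T=\alpha\beta\T$ gives
\begin{align*}
s_t\T z_t={}&v_t\,\1\T x_t+u_t\,\1\T y_t
-\psi_t(\beta\T y_t-\omega_t)+g_t\,\1\T w_t+G_t\T y_t\\
&+\phi_t\,e\T w_t-\eps\phi_{t+1}\omega_t-\eps^6\phi_1H\T y_t\,.
\end{align*}
The sum of the second line over all $t$ is zero by (\ref{q0}) and
(\ref{q1}).
By (\ref{q3}) and (\ref{q2}),
\[
\textstyle
\sum_tu_t\,\1\T y_t
=\sum_t(\theta u_tv_t+\ell_th_t)
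=\sum_t\bigl(\theta u_tv_t+\ell_t(\1\T w_t-V_t)\bigr).
\]
Substitute this and (\ref{q4}).
Then the coefficients of $\1\T w_t$ and of $v_t$ are the left
sides of (\ref{p1}) and (\ref{p2}), and so
\[
\textstyle
s\T z=\sum_t\Bigl(q(t)\,v_t
+\bigl(q(t-1)+\eps q(t)/\sigma\bigr)\1\T w_t+G_t\T y_t\Bigr).
\]
The unknowns for $P$ enter only through $q$, so the form has rank
at most~3.

Next, we list the sets $Z$ that will be matched.
Choose $d\in\{1,\ldots,k-1\}$.
In each block, $Z$ is given by three sets, one for each part
of~$z_t$, which are chosen independently for the different blocks
as follows:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{lll}
t\ne d,\,d+1:&([6]\setminus S,\ S,\ \{i\}),&
S\ne\emptyset,\ \ i\in\{1,2\},\\
t=d:&([6],\ T,\ \{i\}),&T\in\mathcal T,\ \ i\in\{1,2\},\\
t=d+1,\hbox{ type I}:&([6]\setminus S,\ S,\ \emptyset),&
S\cap\{1,2\}\ne\emptyset,\\
t=d+1,\hbox{ type II}:&
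([6]\setminus S,\ S\setminus\{1,2\},\ S\cap\{1,2\}),&
S\cap\{1,2\}\ne\emptyset.
\end{array}
\]
The four lines offer $126$, $14$, $48$, and $48$ choices.
The set $Z$ determines $d$, which is the only block whose first
set is~$[6]$.
So the number of these sets is as stated in the lemma, and each
has $7(k-2)+10+6=7k+2$ elements.

Fix such a set $Z$.
Add to (\ref{q0})--(\ref{q4}) the equation $v_d=1$ and the $7k-2$
conditions that $z$ vanishes outside~$Z$.
Add to (\ref{p1})--(\ref{p2}) the equation $q_2=1$ and the $7k+2$
conditions that $s$ vanishes on~$Z$.
Both systems are square.
We claim that for small $\eps$ they are nonsingular, and that
their solutions have $z>0$ on $Z$ and $s>0$ outside~$Z$.

This claim implies the lemma.
Namely, it shows that the defining equations of $P$ and of $Q$
are independent.
The maps from their solutions to $s$ and to $z$ are injective,
because an element of the kernel is a multiple of the solution
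for~$Z$, whose image is not zero.
Hence, $\dim P=7k+3$ and $\dim Q=7k-1$.
All of the finitely many sets $Z$ are matched if $\eps$ is small
enough, and Lemma~\ref{l-sub} applies.
We prove the claim by rescaling unknowns, equations, and
coordinates with powers of $\eps$, and verifying it in the limit
$\eps\to0$.

Consider first the system for $Q$.
Let $\rho_t=\rho_{td}$.
Then $\rho_1=\eps^7$, $\rho_{d+1}=\eps^9\rho_d$, and
$\rho_{t+1}=\eps^4\rho_t$ for $t\ne d$.
Write each unknown as the following factor times a new unknown of
the same name:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cccc}
&y_t,\ v_t&w_t&h_t&\omega_{t-1}\\
\hline
t\ne d,\,d+1&\eps^2\rho_t&\rho_t&\eps\rho_t&\eps^{-1}\rho_t\\
t=d&1&\rho_t&\eps\rho_t&\eps^{-1}\rho_t\\
t=d+1&\eps^2\rho_t&\eps^{-1}\rho_t&\eps^{-1}\rho_t&\eps^{-2}\rho_t
\end{array}
\]
For $j\ne d$, the coefficient of the new $v_j$ in $V_t/\rho_t$ is
at most $\eps^{-5}\eps^2\rho_j\le\eps^4$, so $V_t/\rho_t$ tends
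to $v_d=1$.
For $t\ne d,k$, the factor of $\omega_t$ is $\eps^3\rho_t$.
For $t\ne1,d+1$, the factor of $\eps^8h_{t-1}$ is at most
$\eps^3\rho_t$.
Both are negligible compared to $\eps^2\rho_t$.
We divide each equation by the lowest power of $\eps$ that occurs
in it.
Then (\ref{q0}) tends to $H\T y_d=0$, and (\ref{q1}) becomes
$e\T w_t=\omega_{t-1}$.
The limits of (\ref{q2}), (\ref{q3}), (\ref{q4}) are
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{llll}
t\ne d,\,d+1:\quad&\1\T w_t=1,&\1\T y_t-\theta v_t=h_t\,,\quad&
\beta\T y_t-\theta\tau v_t=1,\\
t=d:&\1\T w_t=1,&\1\T y_t=\theta,&\beta\T y_t=\theta\tau,\\
t=d+1:&\1\T w_t=h_t\,,\quad&0=h_t+h_d\,,&
\beta\T y_t-\theta\tau v_t=1.
\end{array}
\]
Divide the first two parts of $z_t$ by the factor of $y_t$, and
the third part by the factor of~$w_t$.
The limit is $(v_t\1-My_t,\,y_t,\,w_t)$, except that for $t=d+1$
the middle part is $y_t-Dw_t$.

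This limit system has a unique solution, with the required signs.
For $t=d$, the vector $y_d$ is that of Lemma~\ref{l-block}(d).
For $t\ne d$, the conditions from $Z$ force $y_t$ to vanish
outside $S$ and $v_t\1-My_t$ to vanish on~$S$, also for type~II.
By Lemma~\ref{l-block}(a), $y_t=v_ty^S$ with
$v_t=1/(\beta\T y^S-\theta\tau)>0$.
For $t\ne d+1$, the vector $w_t$ is the $i$th unit vector.
For $t=d+1$, it is zero for type~I.
For type~II, it is determined by the condition that $Dw_t$ and
$y_t$ agree in their first two components, so it is positive on
$S\cap\{1,2\}$.
The remaining equations determine all $\omega_{t-1}$ and~$h_t$.

Now consider the system for $P$.
Write the polynomial as
\[
q(\xi)=\eps^5q_0+\eps^4q_1(\xi-d)+(\xi-d)^2
\]
with unknowns $q_0$ and $q_1$.
Rescale $x_d$ and $u_d$ with the factor $\eps^5$, and
$\phi_{d+1}$ with the factor~$\eps^4$.
Rescale $g_{d+1}$ with the factor $\eps$ for type~I and $\eps^3$
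for type~II.
The other unknowns are not rescaled.
Divide (\ref{p1}) for $t=d+1$ by $\eps$, and (\ref{p2}) for $t=d$
by~$\eps^5$.
Because all $\rho_{jt}$ are at most $\eps^7$, the limits of
(\ref{p1}) and (\ref{p2}) are
\begin{gather*}
g_t=(t-1-d)^2\quad(t\ne d+1),\qquad
L(x_t,u_t)=(t-d)^2\quad(t\ne d),\\
g_{d+1}+u_{d+1}=1/\sigma\quad\hbox{(type I)},\qquad
u_{d+1}=1/\sigma\quad\hbox{(type II)},\\
L(x_d,u_d)-\theta\tau\phi_{d+1}=q_0\,.
\end{gather*}
For $t\ne d$, the first two parts of $s_t$ tend to $x_t$ and
$u_t\1-Mx_t$.
For $t=d$, after division by $\eps^5$, they tend to $x_d$ and
\[
u_d\1-Mx_d-\phi_{d+1}\beta+q_1F+G.
\]
For $t\ne d+1$, the third part of $s_t$ tends to $g_t\1+\phi_te$.
For $t=d+1$, after division by the factor of $g_t$, it tends to
$g_t\1$ for type~I, and to $g_t\1+D\T(u_t\1-Mx_t)$ for type~II.

This limit system also has a unique solution, with the required
signs.
For $t\ne d+1$ we have $g_t>0$.
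The vanishing of the $i$th component of $g_t\1+\phi_te$
determines $\phi_t$, and the other component is $2g_t$.
For $t=d$ we have $x_d=0$.
Then Lemma~\ref{l-block}(c) determines $(u_d,\phi_{d+1},q_1)$,
and the last limit equation determines~$q_0$.
For $t\ne d,d+1$, and for $t=d+1$ with type~I,
Lemma~\ref{l-block}(a) gives $x_t=u_ty^S$ with
$u_t=(t-d)^2/L(y^S,1)>0$.
For type~I, it follows that
$g_{d+1}=1/\sigma-1/L(y^S,1)>0$.
Finally, for type~II, the pair $(\sigma x_{d+1},\sigma g_{d+1})$
is the solution in Lemma~\ref{l-block}(b).
This proves the claim.
\endproof

The last lemma produces symmetric games.
In the usual symmetrization, every pair of equilibria of a game
gives an equilibrium of the symmetric game (see von Stengel,
2012), but the rank is doubled.
We avoid this by starting from a skew-symmetric matrix, as do
Gale, Kuhn, and Tucker (1950) for zero-sum games, and adding
eight strategies.

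\begin{lemma}
\label{l-sym}
There is a square matrix $C$ of order $m+n+8$ so that $C+C\T$ has
rank~$1$, and so that $(\ref{lcp})$ for the game $(C,C\T)$ with
right-hand sides $-\1$ and $\1$ has at least $f(m,n)^2$ nonzero
regular solutions.
\end{lemma}

\proof
Let $(A,B)$ attain $f(m,n)$, and now let $\alpha,\beta$ denote
vectors with $A+B=\alpha\beta\T$.
For small $\delta>0$, let
\[
K=\begin{pmatrix}0&A\\-A\T&0\end{pmatrix},\quad
\pi_1=\begin{pmatrix}\alpha\\0\end{pmatrix},\quad
\pi_2=\begin{pmatrix}0\\\beta\end{pmatrix},\quad
a=\begin{pmatrix}\delta\1\\\delta^2\1\end{pmatrix},\quad
b=\begin{pmatrix}\delta^2\1\\\delta\1\end{pmatrix},
\]
and $\pi=\pi_1+\pi_2$.
Consider the following instance of (\ref{lcp}) with variables
$X,Y\in\reals^{m+n}$:
\begin{equation}
\label{twice}
(K+\pi\pi_1\T)\,Y\le a,\qquad(K+\pi_2\pi\T)\,X\le b.
\end{equation}
With $X=(\delta x,\delta^2y')$ and $Y=(\delta^2x',\delta y)$, it
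reads
\[
Ay+\delta\alpha\alpha\T x'\le\1,\quad B\T x'\le\1,\qquad
Ay'\le\1,\quad B\T x+\delta\beta\beta\T y'\le\1.
\]
For $\delta=0$, these are two independent copies of (\ref{lcp})
for $(A,B)$, one for $(x,y)$ and one for $(x',y')$.
So for small $\delta>0$, the system (\ref{twice}) has $f(m,n)^2$
regular solutions $(X,Y)$ that tend to zero with~$\delta$.

In $\reals^4$, let
\[
g=(1,-1,0,0)\T,\quad h=(3,1,1,1)\T,\quad
c=(1,0,-1,0)\T,\quad d=(0,0,0,1)\T.
\]
Let $E$ be the $4\times4$ identity matrix and $R=E-hg\T$.
Then $R^2=E$ and $R\1=\1$.
The vectors $c,d,h,\1$ are a basis of $\reals^4$, so we can
define matrices $U$ and $V$ by
\[
U=\pi c\T-(\1+a)d\T,\qquad
Vc=\pi_1,\quad Vd=0,\quad Vh=\pi,\quad V\1=b-\1.
\]
They stay bounded as $\delta\to0$, and
\[
U\1=-\1-a,\qquad Ug=\pi,\qquad UV\T=\pi\pi_1\T,\qquad
VRU\T=-\pi_2\pi\T.
\]
Let
\[
C=\begin{pmatrix}
K&-V&U\\
V\T&-\frac12gg\T&-E\\
-U\T&R&-\frac12hh\T
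\end{pmatrix}.
\]
Then $C+C\T=-\gamma\gamma\T$ with $\gamma=(0,g,h)$.

For each of the above solutions $(X,Y)$, let
\[
\hat X=(X,\ \1+RU\T X,\ 0),\qquad\hat Y=(Y,\ 0,\ \1+V\T Y).
\]
The middle part of $\hat X$ and the last part of $\hat Y$ tend
to~$\1$, so they are positive.
The first part of $C\hat Y$ is $(K+\pi\pi_1\T)Y-a-\1$, the second
is $-\1$, and the third tends to $-3h<-\1$.
The first part of $C\hat X$ is $(K+\pi_2\pi\T)X-b+\1$, the second
tends to $0<\1$, and the third is~$\1$.
So $C\hat Y\le-\1$ and $C\hat X\le\1$, with equality exactly on
the supports of $\hat X$ and $\hat Y$, respectively.
In the two corresponding submatrices of $C$, the Schur
complements of $-E$ and of $R$ are the nonsingular submatrices
that belong to $(X,Y)$ in (\ref{twice}).
Hence, $(\hat X,\hat Y)$ is regular.
\endproof

\noindent{\em Proof of Theorem~\ref{t-main}.\enspace}
Lemma~\ref{l-chain} states that
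\begin{equation}
\label{gain}
f(7k+2,\,7k-2)\ge c_k\,2^{7k},\qquad
c_k=\frac{16}{189}\,(k-1)\Bigl(\frac{63}{64}\Bigr)^k.
\end{equation}
We have $c_{17}>1.036$ and $c_{34}>1.63$.

For (a), Lemma~\ref{l-prod} gives, for $n\ge238$,
\[
f(n,n)\ \ge\ f(121,117)\,f(117,121)\,f(1,1)^{n-238}
\ >\ 1.07\cdot2^n\ >\ 2^n+1.
\]
For (b), let $j=\lfloor(n-8)/476\rfloor\ge1$ and $i=n-8-476j$.
By Lemma~\ref{l-prod},
\[
f(240j+i,\,236j)\ \ge\ f(240,236)^j\ >\ (1.63\cdot2^{238})^j.
\]
Lemma~\ref{l-sym} gives a symmetric $n\times n$ game with more
than $(1.63\cdot2^{238})^{2j}$ nonzero regular solutions.
This exceeds $2.004^n$ for large $n$, because
$1.002^{238}<1.61$.

It remains to make these games $(A,B)$ nondegenerate.
We replace $(A,B)$ by $(A+W,B-W)$ for a small matrix $W$, which
in (b) is skew-symmetric so that the game stays symmetric.
The sum of the payoff matrices is unchanged, and the regular
solutions persist.
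If a strategy of the column player with support $J$ has a set $I$
of $|J|+1$ pure best responses, then the square matrix
$[A_{IJ}+W_{IJ}\ \ \1]$ is singular, and similarly for the other
player.
So a generic $W$ has the desired effect, provided that none of
these determinants is the zero polynomial in~$W$.

For this it suffices to find a skew-symmetric $W$ for which the
part of highest degree, $\det[W_{IJ}\ \ \1]$, is not zero.
Group the elements of $I\cap J$ into pairs, with at most one left
over.
Pair that element, if any, and the elements of $J\setminus I$
with distinct elements of $I\setminus J$.
Let $W$ have the entries $1$ and $-1$ in the two positions given
by each pair, and zeros elsewhere.
Then the columns of $W_{IJ}$ are distinct unit vectors up to
sign, and the determinant is~$\pm1$.

Finally, the rank in (a) is not zero, because a nondegenerate
zero-sum game has only one equilibrium.
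\endproof

The negative sign in $C+C\T=-\gamma\gamma\T$ is necessary for
Theorem~\ref{t-main}(b).
Suppose that $(C,C\T)$ is nondegenerate and
$C+C\T=\gamma\gamma\T$, as in the games of von Stengel (2012).
An equilibrium $(x,y)$ fulfills $x\T Cy\ge y\T Cy$ and
$y\T Cx\ge x\T Cx$.
The sum of these inequalities says $(\gamma\T(x-y))^2\le0$, so
both are tight, and $x$ and $y$ are best responses to themselves.
By nondegeneracy, they have the same support and are equal.
So for this sign, his number $2^n-1$ cannot be improved.

Adsul et al.\ (2011, 2021) describe the equilibria of a rank-1
game as the points where the solution path of a parametric linear
program meets a hyperplane.
For an $n\times n$ game, this program has dimension $n$ and $2n$
inequalities.
If the game is nondegenerate, then each segment of the path holds
at most one equilibrium.
For the games in Theorem~\ref{t-main}(b), the path therefore has
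more than $2.004^n$ segments, whereas the path length in the
classical example of Murty (1980) grows like~$2^n$.

Several ingredients of the proof have precedents.
Lemma~\ref{l-prod} is a block version of the triangular matrices
of von Stengel (2012), and an analogue of the deformed products
of Amenta and Ziegler (1999).
Pairs of inequalities whose distance is governed by the sides of
a polygon, here by the values of $q$ in (\ref{p1}), occur in the
wedge products of R\"orig and Ziegler (2011).
The trade-off in (\ref{gain}), between one lost pattern in every
block and the free choice of one special block, is the same as in
the ``tribes'' function of Ben-Or and Linial (1985).

Without a restriction on the rank, Quint and Shubik (1997) had
conjectured the upper bound $2^n-1$ for nondegenerate
$n\times n$ games.
It holds for $n\le5$ (Keiding, 1997; McLennan and Park, 1999;
Ickstadt, Theobald, and von Stengel, 2025) and fails for $n\ge6$
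(von Stengel, 1999).
By Theorem~\ref{t-main}, zero is the only bound on the rank under
which it holds for all~$n$.
The exponential growth rate of the maximal number of equilibria
of general nondegenerate games is at least
$1+\sqrt2\approx2.414$ (von Stengel, 1999) and at most
$\sqrt{27/4}\approx2.598$ (Keiding, 1997); see Ickstadt,
Theobald, and von Stengel (2026) for a recent account.

Our rate $2.004$ is well below these numbers, and we have no
reason to think that it, or the size 238, is optimal.
We do not know the smallest $n$ for which a nondegenerate
$n\times n$ game of rank~1 has more than $2^n$ equilibria, nor
whether games of rank~1 have a smaller growth rate than general
games.

\section*{References}
\frenchspacing
\parindent=-2em\advance\leftskip by2em
\parskip=.6ex plus1pt minus1pt
\small
\hskip\parindent
Adsul, B., J. Garg, R. Mehta, and M. Sohoni (2011),
Rank-1 bimatrix games: a homeomorphism and a polynomial time
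algorithm.
Proc. 43rd STOC, 195--204.

Adsul, B., J. Garg, R. Mehta, M. Sohoni, and B. von Stengel
(2021),
Fast algorithms for rank-1 bimatrix games.
Operations Research 69, 613--631.

Amenta, N., and G. M. Ziegler (1999),
Deformed products and maximal shadows of polytopes.
In: Advances in Discrete and Computational Geometry,
Contemporary Mathematics 223, 57--90.

Ben-Or, M., and N. Linial (1985),
Collective coin flipping, robust voting schemes and minima of
Banzhaf values.
Proc. 26th FOCS, 408--416.

Gale, D., H. W. Kuhn, and A. W. Tucker (1950),
On symmetric games.
In: Contributions to the Theory of Games~I,
Annals of Mathematics Studies 24, 81--87.

Ickstadt, C., T. Theobald, and B. von Stengel (2025),
A stable-set bound and maximal numbers of Nash equilibria in
bimatrix games.
Mathematics of Operations Research, doi:10.1287/moor.2024.0809.

Ickstadt, C., T. Theobald, and B. von Stengel (2026),
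Equilibrium numbers in non-square bimatrix games.
arXiv:2609.24878.

Kannan, R., and T. Theobald (2010),
Games of fixed rank: a hierarchy of bimatrix games.
Economic Theory 42, 157--173.

Keiding, H. (1997),
On the maximal number of Nash equilibria in an $n\times n$
bimatrix game.
Games and Economic Behavior 21, 148--160.

McLennan, A., and I.-U. Park (1999),
Generic $4\times 4$ two person games have at most 15 Nash
equilibria.
Games and Economic Behavior 26, 111--130.

Murty, K. G. (1980),
Computational complexity of parametric linear programming.
Mathematical Programming 19, 213--219.

Quint, T., and M. Shubik (1997),
A theorem on the number of Nash equilibria in a bimatrix game.
International J. Game Theory 26, 353--359.

R\"orig, T., and G. M. Ziegler (2011),
Polyhedral surfaces in wedge products.
Geometriae Dedicata 151, 155--173.

von~Stengel, B. (1999),
New maximal numbers of equilibria in bimatrix games.
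Discrete and Computational Geometry 21, 557--568.

von~Stengel, B. (2012),
Rank-1 games with exponentially many Nash equilibria.
arXiv:1211.2405.

\end{document}
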